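# The Complexity of Finding a Decision Preserving Assignment in Bayesian Multinets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the following search problem. Given two Bayesian networks $P$ and $Q$ over the same variables, with positive rational tables and no evidence, find an assignment $\mathbf x$ such that $P(\mathbf x)\ge\lambda Q(\mathbf x)$. For a classifier with one network per class, this is the task of finding any feasible solution to the decision preserving most probable assignment problem of Rouhani, Rahman and Gogate. A solution always exists when $\lambda\le1$. We show that for fixed rational $\lambda>0$ the problem is equivalent to the derandomization problem LOSSY-CODE if $\lambda<1$, PPADS-complete if $\lambda=1$, and NP-hard if $\lambda>1$. For $\lambda=1$ we also locate two structural boundaries. The problem is solvable in polynomial time if either network has bounded treewidth, but is PPADS-complete on planar primal graphs. It is solvable in polynomial time if deleting one variable makes the union of the two networks acyclic, but is PPADS-complete if disjoint cycles of length two may remain.

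## 1 Introduction

This paper is about a consequence of the law of total probability. If a class is currently more likely than its alternative, then it remains more likely under some assignment to the unobserved variables. We ask how hard it is to find such an assignment.

The question arises from the work of Rouhani et al. [18] on the constrained most probable explanation (CMPE) problem. One of their applications is to find the most probable assignment that preserves a decision, so that an expert can inspect it. They solve it as a general CMPE instance, which does not use the premise that the decision is the currently preferred one. That premise guarantees feasibility, and every approximation or anytime algorithm must at least find a feasible point. We show that this step alone can be PPADS-complete, and hence at least as hard as computing a Nash equilibrium [8].

Earlier work addresses other questions about the same set of assignments. Its probability is the same-decision probability, whose decision version is $\mathrm{PP}^{\mathrm{PP}}$-complete [6]. Classification that is robust to all completions is NP-hard [1]. Emerson [10] shows that testing compatibility of two succinctly encoded conditional distributions is coNP-hard, and Bhattacharyya et al. [3] approximate the total variation distance between Bayesian networks of bounded treewidth. These are counting or decision problems. To our knowledge, the search problem with a guaranteed solution has not been classified.

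The algorithm of [18] is governed by $k$-separators of the undirected union of the two models. We show that for our problem the directions of the arcs matter, and we introduce a directed version of these separators. Our main algorithm handles a directed 1-separator consisting of one variable. It runs in deterministic polynomial time, although the marginal of that variable is #P-hard to compute. The result is sharp in $k$, since the problem is PPADS-complete given a directed 2-separator consisting of one ternary variable.

We also show that bounded treewidth of just one network suffices. Finally, Rouhani et al. observed that extreme parameters produce hard CMPE instances. We prove a counterpart for feasibility: on Boolean networks of bounded degree, sampling succeeds in expected polynomial time unless both networks have superpolynomially small entries.

## 2 Preliminaries and Notation

Let $\mathbf X$ be a set of $n$ variables, each having at most $d\ge2$ values. Let $\mathcal M_1$ and $\mathcal M_2$ be graphical models over $\mathbf X$, given by explicit tables of positive rationals written in binary. We denote by $P(\mathbf x)$ and $Q(\mathbf x)$ the products of their tables at $\mathbf x$. Unless stated otherwise, both models are Bayesian networks, possibly on different directed acyclic graphs, so $P$ and $Q$ sum to one. The *primal graph* of a model joins variables that share a table. The *combined primal graph* is the union of the two primal graphs [18].

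We call $\mathbf x$ a *$\lambda$-witness* if
$$P(\mathbf x)\ge\lambda Q(\mathbf x),\tag{1}$$
and we denote the problem of finding one by WITNESS($\lambda$). A *witness* is a 1-witness.

Let $L\ge1$ be the least integer such that the product of all numerators and denominators in the tables is at most $2^L$. Then $L$ is polynomial in the input size, and $P(\mathbf x)/Q(\mathbf x)$ is a quotient of positive integers bounded by $2^L$. Therefore
$$P(\mathbf x)<Q(\mathbf x)\quad\Longrightarrow\quad P(\mathbf x)\le(1-2^{-L})\,Q(\mathbf x).\tag{2}$$

### 2.1 Two Total Search Problems

In the problem SINK, successor and predecessor circuits describe a loopless directed graph on $\{0,\dots,N-1\}$. An edge is present when both circuits agree on it, so all in-degrees and out-degrees are at most one. Vertex 0 has an outgoing edge and no incoming edge. The task is to find a *sink*, namely a vertex with an incoming edge and no outgoing edge. PPADS is the class of search problems that reduce to SINK in polynomial time [2, 16]. It contains PPAD, and its problems are not NP-hard unless NP = coNP.

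In the problem LOSSY-CODE [13], we are given circuits $F:\{0,1\}^m\to\{0,1\}^{m-1}$ and $G:\{0,1\}^{m-1}\to\{0,1\}^m$, and must find $u$ with $G(F(u))\ne u$. At least half of all strings are solutions, but no deterministic polynomial time algorithm is known.

## 3 Application to Decision Preserving Assignments

A two-class *Bayesian multinet* [12] has a class variable $C$ with prior $\pi=\Pr(C=c)\in(0,1)$. The unobserved variables follow $P$ if $C=c$ and $Q$ otherwise.¹ Bayes' rule gives:

**Proposition 1.** *For a threshold $0<\gamma<1$, we have $\Pr(c\mid\mathbf x)\ge\gamma$ if and only if $\mathbf x$ is a $\lambda$-witness for $\lambda=\frac{\gamma(1-\pi)}{(1-\gamma)\pi}$.*

The decision preserving assignments of [18] correspond to $\gamma=1/2$. The cases $\lambda<1$, $\lambda=1$ and $\lambda>1$ arise when the current belief is above, at and below the threshold respectively. In particular, for every prior, the witnesses are exactly the assignments under which the belief in $c$ does not decrease.

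## 4 Our Approach

### 4.1 Multiple Strongly Connected Components

**Definition 4.1.** The *combined digraph* $D$ has vertex set $\mathbf X$ and contains the arcs of both networks. A *directed $k$-separator* is a set of variables whose removal from $D$ leaves strongly connected components having at most $k$ vertices.

**Proposition 2.** *WITNESS(1) reduces to solving one instance on each strongly connected component of $D$. In particular, it is solvable in polynomial time if these components have bounded size.*

*Proof.* Process the components in topological order. Once the earlier components are assigned, the tables of the next component form two Bayesian networks over it. Assign it a witness for this pair. The ratio $P(\mathbf x)/Q(\mathbf x)$ is the product of the ratios obtained on the components. ∎

### 4.2 An Algorithm Based on a Directed 1-Separator

Suppose that removing a single variable $S$ makes $D$ acyclic. It is tempting to condition on each value of $S$, as in [18]. However, conditioning turns the tables of $S$ into evidence, and the resulting sub-problems are NP-hard.² We therefore treat all values of $S$ together.

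Let $X_1,\dots,X_{n-1}$ be a topological order of $D-S$. Let $\mathbf A$ and $\mathbf B$ be the sets of proper ancestors of $S$ in $\mathcal M_1$ and $\mathcal M_2$ respectively. In $\mathcal M_1$, all parents of $S$ and of the variables in $\mathbf A$ lie in $\mathbf A$. The same holds for $\mathbf B$ in $\mathcal M_2$.

After processing $X_1,\dots,X_i$, the algorithm stores:

- *rows* $a$, which assign the processed variables of $\mathbf A$, with a probability vector $\alpha$;
- *columns* $b$, which assign the processed variables of $\mathbf B$, with a probability vector $\beta$;
- for each row $a$, column $b$ and value $s$ of $S$, a *cell*, which is an assignment to $X_1,\dots,X_i,S$ extending $a$, $b$ and $s$.

Let $R_s(a,b)$ be the product of the $\mathcal M_1$ tables of $X_1,\dots,X_i$ divided by the product of their $\mathcal M_2$ tables, evaluated at this cell. Define
$$T_s(a)=\sum_b\beta(b)R_s(a,b),\qquad \Phi_s=\sum_a\frac{\alpha(a)}{T_s(a)}.\tag{3}$$
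Up to rounding, we maintain $\Phi_s\le1$ for every $s$. This invariant places only $d$ linear conditions on $\alpha$, however many columns there are. We can therefore prune the rows first and the columns second, and neither list grows with $i$. Pruning weighted points by Carathéodory's theorem is known as recombination in numerical integration [14].

In Algorithm 1, $p(z)$ and $q(z)$ denote the probabilities that the two networks give to $X_i=z$ given the values in a cell. If $X_i\in\mathbf A$, then $p$ depends only on the row and we write $p(z\mid a)$. If $X_i\in\mathbf B$, we similarly write $q(z\mid b)$.

---
**Algorithm 1** FEEDBACK-WITNESS$(\mathcal M_1,\mathcal M_2,S)$

**Input:** Two Bayesian networks and a variable $S$ such that $D-S$ is acyclic
**Output:** A witness

1. Start with one empty row and one empty column, each of weight 1.
2. **for** $i=1$ to $n-1$, perform lines 3–9:
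3. **if** $X_i\notin\mathbf A\cup\mathbf B$, append to each cell a value $z$ with $p(z)\ge q(z)$.
4. **if** $X_i\in\mathbf B\setminus\mathbf A$, split each column $b$ and its cells into columns $bz$ of weight $\beta(b)q(z\mid b)$.
5. **if** $X_i\in\mathbf A\setminus\mathbf B$, split each row $a$ and its cells into rows $az$ of weight $\alpha(a)p(z\mid a)$.
6. **if** $X_i\in\mathbf A\cap\mathbf B$, let $\bar p(z)=\sum_a\alpha(a)p(z\mid a)$ and $\bar q(z)=\sum_b\beta(b)q(z\mid b)$. Choose one $z$ with $\bar p(z)\ge\bar q(z)$ and append it everywhere. Multiply $\alpha(a)$ by $p(z\mid a)/\bar p(z)$ and $\beta(b)$ by $q(z\mid b)/\bar q(z)$.
7. Replace $\alpha$ by a probability vector on at most $d+1$ rows, preserving every $\Phi_s$. Discard the other rows.
8. Replace $\beta$ by a probability vector on at most $J=d(d+1)+1$ columns, preserving every remaining $T_s(a)$. Discard the other columns.
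9. Round $\alpha$ and $\beta$ to probability vectors whose entries are multiples of $\delta=2^{-4L}/(2nJ)$, changing each entry by at most $\delta$.
10. **return** the cell $\mathbf x$ that maximizes $P(\mathbf x)/Q(\mathbf x)$.
---

### 4.3 Correctness and Computational Complexity

**Theorem 1.** *If removing one variable makes the combined digraph acyclic, then Algorithm 1 finds a witness in deterministic polynomial time. The treewidths and domain sizes may be arbitrary.*

*Proof.* Initially $\Phi_s=1$. We first show that lines 3–6 never increase $\Phi_s$. The values chosen in lines 3 and 6 exist because we are comparing two probability vectors.

Line 3 does not decrease any $R_s(a,b)$. After line 4, the new value of $T_s(a)$ is
$$\sum_{b,z}\beta(b)\,q(z\mid b)\,R_s(a,b)\,\frac{p(z\mid a,b,s)}{q(z\mid b)}=T_s(a).$$

For line 5, fix $a$ and $s$, and let $\omega(b)=\beta(b)R_s(a,b)/T_s(a)$, which is a probability vector. Then
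$$T_s(az)=p(z\mid a)\,T_s(a)\sum_b\frac{\omega(b)}{q(z\mid a,b,s)}.$$
Since the harmonic mean is at most the arithmetic mean, row $az$ contributes
$$\frac{\alpha(a)}{T_s(a)}\left(\sum_b\frac{\omega(b)}{q(z\mid a,b,s)}\right)^{-1}\le\frac{\alpha(a)}{T_s(a)}\sum_b\omega(b)\,q(z\mid a,b,s)$$
to $\Phi_s$. The right side sums over $z$ to $\alpha(a)/T_s(a)$, the previous contribution of row $a$.

Line 6 multiplies $T_s(a)$ by $p(z\mid a)/\bar q(z)$. Hence it multiplies $\Phi_s$ by $\bar q(z)/\bar p(z)\le1$.

Lines 7 and 8 are possible by Carathéodory's theorem in dimensions $d$ and $d(d+1)$. Each amounts to finding a basic feasible solution of a linear system.

Line 9 is carried out by rounding cumulative sums. All values $R_s(a,b)$ and $T_s(a)$ lie in $[2^{-L},2^L]$. Rounding therefore changes $T_s(a)$ by at most $J\delta2^L$, its reciprocal by at most $J\delta2^{3L}$, and $\Phi_s$ by at most $2J\delta2^{3L}=2^{-L}/n$. At termination we thus have $\Phi_s\le1+2^{-L}$.

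Suppose that no final cell is a witness. The two tables of $S$ depend only on the row and only on the column respectively. Write them as $p_S(s\mid a)$ and $q_S(s\mid b)$. By Eq. (2),
$$R_s(a,b)\,p_S(s\mid a)\le(1-2^{-L})\,q_S(s\mid b)\quad\text{for all }a,b,s.$$
Let $r_s=\sum_b\beta(b)q_S(s\mid b)$, so that $\sum_sr_s=1$. Averaging over $b$ gives $p_S(s\mid a)\le(1-2^{-L})r_s/T_s(a)$. Consequently
$$1=\sum_{a,s}\alpha(a)p_S(s\mid a)\le(1-2^{-L})\sum_sr_s\Phi_s\le1-2^{-2L},$$
which is a contradiction.

Each iteration starts with $O(d^4)$ cells and with numbers of polynomial bit length, so the running time is polynomial. ∎

### 4.4 One Model of Bounded Treewidth

The next result places no restriction on the combined primal graph. Part (a) also covers arbitrary evidence, which can be absorbed into the tables. Its hypothesis on the sums then states that the decision is currently preferred.

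**Theorem 2.** *A witness can be found in time $d^{O(t)}$ times a polynomial in the input size if either (a) the models are Markov networks with $\sum_{\mathbf x}P(\mathbf x)\ge\sum_{\mathbf x}Q(\mathbf x)$ and the primal graph of $\mathcal M_1$ has treewidth $t$; or (b) they are Bayesian networks and the primal graph of $\mathcal M_2$ has treewidth $t$.*

*Proof.* (a) We use the classical method of conditional expectations. Let $\mu$ be $P$ normalized, and let $\ell=\ln(P/Q)$. Jensen's inequality gives $\mathbb E_\mu\ell\ge-\ln\mathbb E_\mu[Q/P]\ge0$. Round the logarithms of the table entries to obtain a rational function $\tilde\ell$ with $|\tilde\ell-\ell|\le2^{-L-2}$ everywhere.

A conditional expectation of $\tilde\ell$ is a sum having one term per table entry of either model. Each term requires only a conditional probability under $\mu$, which variable elimination in $\mathcal M_1$ computes. We can thus assign the variables one at a time without decreasing this expectation. The resulting assignment satisfies $\ell(\mathbf x)\ge-2^{-L-1}>\ln(1-2^{-L})$, so it is a witness by Eq. (2).

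(b) Follow a topological order of $\mathcal M_1$, choosing $x_i$ such that $P(x_i\mid x_1,\dots,x_{i-1})\ge Q(x_i\mid x_1,\dots,x_{i-1})$. The left side is a table entry, and the right side is computed by variable elimination in $\mathcal M_2$. Multiplying these inequalities proves the claim. ∎

### 4.5 One Model without Extreme Parameters

When $\lambda<1$, the assignments violating Eq. (1) have $P$-probability at most $\lambda$. A sample from $P$ therefore succeeds with probability at least $1-\lambda$. This bound says nothing at $\lambda=1$. There we use an idea of Feng et al. [11], who show for spin systems with bounded marginals that small total variation distance forces nearly equal parameters.

**Theorem 3.** *Suppose that all variables are Boolean and have at most $r-1$ parents and $r-1$ children in each network. If all entries of one network are at least $\theta$, then a sample from $P$ is a witness with probability at least $\theta^{r^2}/(4(n+1)^{2r})$.*

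*Proof.* Let $W$ be the set of witnesses, let $\ell=\ln(P/Q)$, and let $\tau$ be the total variation distance between $P$ and $Q$. If $\tau=0$, every assignment is a witness, so assume $\tau>0$. We have
$$\tau=\sum_{\mathbf x\in W}P(\mathbf x)\big(1-e^{-\ell(\mathbf x)}\big)\le P(W)\min\{1,\max|\ell|\}.\tag{4}$$
Put $K=(n+1)^r\theta^{-r^2}$. If $\tau\ge1/(4K)$, we are done.

Otherwise, let $\mu$ be the distribution whose entries are at least $\theta$, let $\nu$ be the other, and put $h=|\nu/\mu-1|$. Flipping one variable changes at most $r$ factors of $\mu$. The Hamming ball of radius $r$ around any $\mathbf y$ therefore has $\mu$-probability at most $K\mu(\mathbf y)$. Since $\mathbb E_\mu h=2\tau$, averaging over centers drawn from $\mu$ yields a ball of radius $r$ on which $\sum h\le2K\tau<1/2$. On this ball $|\ell|\le2h$, and so $\sum|\ell|\le4K\tau$.

Write $\ell$ as a multilinear polynomial in the indicators of disagreement with the center of the ball. It has degree at most $r$, and hence at most $(n+1)^r$ coefficients. By Möbius inversion, each coefficient is a signed sum of values of $\ell$ at distinct points of the ball. Thus $\max|\ell|\le4K(n+1)^r\tau$, and Eq. (4) gives the bound. ∎

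## 5 Completeness Results

### 5.1 Upper Bounds

Our upper bounds use the intervals of arithmetic coding.

**Proposition 3.** *WITNESS(1) reduces to SINK. For fixed rational $0<\lambda<1$, WITNESS($\lambda$) reduces to LOSSY-CODE.*

*Proof.* Let $M$ be the product of the denominators of $\lambda$ and of all table entries. Partition $\{0,\dots,M-1\}$ into intervals $I_1(\mathbf x)$ of length $MP(\mathbf x)$, listed lexicographically along a topological order of $\mathcal M_1$. Similarly, partition $\{0,\dots,\lambda M-1\}$ into intervals $I_2(\mathbf x)$ of length $\lambda MQ(\mathbf x)$, using a topological order of $\mathcal M_2$. Prefix probabilities in these orders are products of table entries. We can therefore compute endpoints, and find the interval containing a given integer, in polynomial time.

Let $\varphi$ send the $j$-th element of $I_1(\mathbf x)$ to the $j$-th element of $I_2(\mathbf x)$ whenever the latter exists. This is a partial injection, computable in both directions. Any point at which it is undefined lies in the interval of a $\lambda$-witness.

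Let $\lambda=1$ and take any $\mathbf x_0$. If it is not a witness, then the last element $t_0$ of $I_2(\mathbf x_0)$ has no preimage. If $\varphi(t_0)$ is undefined, we are done. Otherwise, the edges $t\to\varphi(t)$ with $\varphi(t)\ne t$ form a SINK instance after we exchange the names of $t_0$ and 0. By injectivity a sink cannot be a fixed point, so $\varphi$ is undefined there.

Let $\lambda<1$. Choose $k$ with $\lambda^k\le1/4$, and $m$ with $2^m\le M^k<2^{m+1}$. Applying $\varphi$ coordinatewise to the first $2^m$ of the $k$-tuples gives a partial injection into a set of size $(\lambda M)^k<2^{m-1}$. Extend it and its inverse by zero to obtain circuits $F$ and $G$. If $G(F(u))\ne u$, then $\varphi$ is undefined at a coordinate of $u$. ∎

### 5.2 Hardness on Planar Graphs

As usual [7], we simulate logic gates by deterministic variables. The following proposition removes the resulting zeros.

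**Proposition 4.** *Let $P^\circ,Q^\circ$ be Bayesian networks with nonnegative rational entries, and let $\lambda>0$ and $0<\epsilon<1$ be rational. In polynomial time we can construct positive networks $P,Q$ on the same graphs such that $|P-P^\circ|\le\epsilon$ and $|Q-Q^\circ|\le\epsilon$ everywhere, and every $\lambda$-witness satisfies $P^\circ(\mathbf x)>0$ and $P^\circ(\mathbf x)\ge(1-\epsilon)\lambda Q^\circ(\mathbf x)$.*

*Proof.* Mix every conditional distribution of $Q^\circ$ with the uniform distribution, giving the latter weight $\eta=\epsilon/(2n)$. Then $|Q-Q^\circ|\le n\eta$, $Q\ge(1-\epsilon/2)Q^\circ$ and $Q\ge(\eta/d)^n$. Do the same for $P^\circ$ with weight $\eta'=\eta\min\{1,\lambda(\eta/d)^n\}$. Then $|P-P^\circ|\le n\eta'\le(\epsilon/2)\min\{1,\lambda Q\}$. At a $\lambda$-witness we obtain $P^\circ\ge(1-\epsilon/2)\lambda Q$, which implies both conclusions. ∎

**Encoding 5.1.** Let $\mathcal U\subseteq\{0,1\}^m$ and $\mathcal V\subseteq\{0,1\}^{m'}$ be sets whose uniform distributions are given as Markov chains along the bit order. Let $F:\{0,1\}^m\to\{0,1\}^{m'}$ and $G:\{0,1\}^{m'}\to\{0,1\}^m$ be circuits. We create Boolean variables $\mathbf U$ and $\mathbf V$, and one variable for each gate of $F(\mathbf U)$ and of $G(\mathbf V)$. In both networks, each gate is computed from its inputs. In $P^\circ$, the vector $\mathbf U$ follows its chain and $\mathbf V$ copies the outputs of $F$. In $Q^\circ$, the vector $\mathbf V$ follows its chain and $\mathbf U$ copies the outputs of $G$.

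We call $u\in\mathcal U$ *lost* if $F(u)\notin\mathcal V$ or $G(F(u))\ne u$.

**Proposition 5.** *(Equivalence) If $|\mathcal V|<\lambda|\mathcal U|$, then in polynomial time we can construct positive Boolean networks whose $\lambda$-witnesses correspond one-to-one to the lost strings. Each variable has at most two parents in each network, and the combined primal graph is planar with maximum degree at most four.*

*Proof.* An assignment with $P^\circ(\mathbf x)>0$ is determined by its string $u\in\mathcal U$, and has $P^\circ(\mathbf x)=1/|\mathcal U|$. It has $Q^\circ(\mathbf x)=0$ if $u$ is lost, and $Q^\circ(\mathbf x)=1/|\mathcal V|$ otherwise. Apply Proposition 4 with $\epsilon$ satisfying
$$(1-\epsilon)\lambda>|\mathcal V|/|\mathcal U|\qquad\text{and}\qquad(1+\lambda)\epsilon\le1/|\mathcal U|.$$
By the first condition, every $\lambda$-witness comes from a lost string. By the second, every lost string gives $P\ge1/|\mathcal U|-\epsilon\ge\lambda\epsilon\ge\lambda Q$.

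To obtain planarity, draw the two chains on opposite vertical lines of a cylinder. Draw $F$ in one half and $G$ in the other, with gates of fan-in at most two and with wires running monotonically from inputs to outputs. Replace each crossing by the standard planar crossover of three XOR gates [15]. Give each input and logic gate at most one outgoing wire, implementing fan-out by binary trees of copy gates. Finally, put a private copy gate on both wires entering each binary gate. The primal edge between these two parents can be drawn alongside their wires. Gates now have degree at most three, and chain variables at most four. ∎

**Theorem 4.** *For fixed rational $\lambda>0$, WITNESS($\lambda$) is equivalent to LOSSY-CODE if $\lambda<1$, PPADS-complete if $\lambda=1$, and NP-hard if $\lambda>1$. All three lower bounds hold for the planar Boolean networks of Proposition 5.*

*Proof.* Proposition 3 gives the upper bounds. For the lower bounds we apply Proposition 5.

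If $\lambda<1$, take $k$ parallel copies of a LOSSY-CODE instance, where $2^{-k}<\lambda$. Let $\mathcal U$ and $\mathcal V$ be the full cubes. A lost string contains a solution in one of its $k$ blocks.

If $\lambda>1$, let $\mathcal U=\mathcal V=\{0,1\}^m$ and let $G$ be the identity. Let $F$ flip the last bit exactly when the other bits satisfy a given formula. A lost string exists if and only if the formula is satisfiable.

If $\lambda=1$, we use the pigeonhole formulation of SINK [4], which requires two sets whose sizes differ by one. Let $f_j$ count the strings of length $j$ having no two adjacent ones, so that $f_0=1$ and $f_1=2$. The uniform distribution on these strings is a Markov chain. A 1 is followed by a 0, and otherwise, with $i$ positions left, the next bit is 0 with probability $f_{i-1}/f_i$. The same counts let us rank and unrank the strings in polynomial time.

For even $j$, let $\mathcal U$ consist of the concatenations of two such strings of lengths $j-1$ and $j+1$. Define $\mathcal V$ likewise with lengths $j$ and $j$. Cassini's identity gives
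$$|\mathcal U|=f_{j-1}f_{j+1}=f_j^2+1=|\mathcal V|+1.$$
Given a SINK instance on $N$ vertices, choose an even $j=O(\log N)$ with $|\mathcal U|\ge N$, and add isolated vertices until there are $|\mathcal U|$. Identify $\mathcal U$ with all vertices and $\mathcal V$ with the nonzero vertices.

Let $F$ follow the outgoing edge of a vertex and let $G$ follow its incoming edge backwards, each staying in place when the edge is absent. Then $F$ never outputs vertex 0. A vertex that has an outgoing edge, or is isolated, satisfies $G(F(u))=u$. Hence every lost string is a sink. ∎

We can derive two corollaries from Theorem 4.

**Corollary 1.** *Given a two-class Bayesian multinet without evidence and a rational prior $\pi>1/2$ written in binary, finding any decision preserving assignment is PPADS-complete.*

*Proof.* Every witness preserves the decision. Conversely, if $(1-\pi)/\pi=1-2^{-L-1}$, then every decision preserving assignment is a witness by Eq. (2). ∎

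The prior in this reduction is exponentially close to $1/2$. When the margin is inverse polynomial, sampling succeeds (Section 4.5).

**Corollary 2.** *Restrict the primal graphs of the two Bayesian networks to minor-closed classes $\mathcal G_1$ and $\mathcal G_2$. If either class omits a planar graph, then WITNESS(1) is solvable in polynomial time. Otherwise it is PPADS-complete.*

*Proof.* A minor-closed class that omits a planar graph has bounded treewidth [17]. Apply Theorem 2 in the first case and Theorem 4 in the second. ∎

### 5.3 Hardness with a Directed 2-Separator

We now show that Theorem 1 does not extend to components of size two, unless PPADS is solvable in polynomial time. The difficulty is that a single ternary variable must carry all feedback between components. We first route the SINK instance through a grid, in the spirit of Chen and Deng [5], so that one of three symbols describes each step.

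**Theorem 5.** *WITNESS(1) is PPADS-complete even when one ternary variable forms a directed 2-separator, all other variables are Boolean, and each variable has at most two parents in each network.*

*Proof.* Pad the SINK instance so that $N$ is a power of two. We consider points $(o,\xi,\zeta)\in\{0,1\}\times\mathbb Z_N^2$ and three moves. The move *stay* does nothing, and *turn* flips $o$. The move *advance* adds one to $\xi$ if $o=0$, and to $\zeta$ if $o=1$. Replace each edge $y\to y'$ by the path
$$(0,y,y)\rightsquigarrow(0,y',y)\to(1,y',y)\rightsquigarrow(1,y',y')\to(0,y',y'),$$
where $\rightsquigarrow$ denotes advancing until the next point is first reached.

An interior point with $o=0$ has $\xi\ne\zeta$ and determines $y$. An interior point with $o=1$ determines $y'$. The paths therefore meet only at their endpoints, and the new graph has in-degrees and out-degrees at most one. The zero point has an outgoing edge and no incoming edge. The sinks are the points $(0,y,y)$ such that $y$ is an original sink. Let $\mathrm{out}(u)$ be the move leaving $u$ and $\mathrm{in}(v)$ the move entering $v$, with the value *stay* when there is no such edge. Both are computable in polynomial time.

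Write a point as $m$ bits, with $o$ first and with each coordinate starting at its least significant bit. A move $s$ then takes $u$ to the string $v$ given by
$$v_i=u_i\oplus c_i(s,u_1,\dots,u_{i-1}),$$
where the carry $c_i$ is computed by a small circuit.

We create variables $\mathbf U$, $\mathbf V$ and a ternary variable $S$. Both networks contain separate circuits for $\mathrm{out}(\mathbf U)$, for $\mathrm{in}(\mathbf V)$, for each carry $C_i=c_i(S,U_1,\dots,U_{i-1})$, and for each indicator $Z_i$ of the event $V_1=\dots=V_{i-1}=0$. The remaining tables are as follows.

- In $P^\circ$, the $U_i$ are fair coins, $S=\mathrm{out}(\mathbf U)$, and $V_i=U_i\oplus C_i$.
- In $Q^\circ$, the variable $V_i$ is a fair coin if $Z_i=0$, and is zero with probability $(2^{m-i}-1)/(2^{m-i+1}-1)$ if $Z_i=1$. Thus $\mathbf V$ is uniform over the nonzero strings. Further, $S=\mathrm{in}(\mathbf V)$ and $U_i=V_i\oplus C_i$.

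The first network generates $\mathbf U$, then $S$, then $\mathbf V$. The second generates $\mathbf V$, then $S$, then $C_1,U_1,C_2,U_2,\dots$. Both are therefore acyclic.

Now remove $S$. For $i=1,\dots,m$, list the circuits for $C_i$ and $Z_i$ followed by the pair $\{U_i,V_i\}$. List the circuits for out and in last. Every arc points forward in this list, except for the arcs between $U_i$ and $V_i$. Hence $\{S\}$ is a directed 2-separator.

An assignment with $P^\circ(\mathbf x)>0$ is determined by $u$ and has $P^\circ(\mathbf x)=2^{-m}$. Suppose that $u$ is not a sink, so that it either has an outgoing edge or is isolated. In both cases $v\ne0$ and $\mathrm{in}(v)=\mathrm{out}(u)$. Then $Q^\circ(\mathbf x)=1/(2^m-1)$, and so $P^\circ(\mathbf x)=(1-2^{-m})Q^\circ(\mathbf x)$. After we apply Proposition 4 with $\lambda=1$ and $\epsilon=2^{-m-1}$, every witness therefore reveals a sink. Membership follows from Proposition 3. ∎

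## 6 Conclusion and Future Work

We studied the task of finding an assignment whose existence is guaranteed by the law of total probability. For Bayesian multinets without evidence, the task is PPADS-complete, even on planar graphs. It becomes polynomial when either network has bounded treewidth, or when one variable meets every directed cycle of their union. It remains PPADS-complete when that variable misses only disjoint cycles of length two.

Three questions remain open. Theorem 1 handles one feedback variable per strongly connected component, and we do not know whether any constant number can be handled. We do not know whether Theorem 5 holds when the separator variable is Boolean. Finally, our algorithms guarantee feasibility only, and it remains to be tested whether their outputs are good starting points for CMPE solvers.

## Footnotes

¹ Evidence on a set of variables that is closed under taking parents in both networks can also be allowed. Conditioning on it leaves two Bayesian networks and an easily computed prior (cf. [9]).

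² Let the other variables be fair coins together with the gates of a formula, identically in both networks. Let $S$ be a fair coin in $\mathcal M_2$. In $\mathcal M_1$, let $S=1$ have probability $3/4$ if the formula is true and $1/4$ otherwise. After applying Proposition 4 with a sufficiently small $\epsilon$, a witness with $S=1$ exists if and only if the formula is satisfiable.
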